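\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tW}{\widetilde{W}}

\begin{document}

\title{A Short Proof of the Riccati Criterion for $H_2/H_\infty$ Control with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao, Yang and Meng studied finite-horizon $H_2/H_\infty$ control of a linear system with additive noise and bounded deterministic coefficients, in which the control and the disturbance share one noisy observation. Their main result is that a robust Nash equilibrium, affine in the state estimate and valid for all initial states, exists exactly when two cross-coupled Riccati equations are solvable. We derive both implications, and the strict $H_\infty$ bound, from one identity proved by the product rule. No filtering equation, bounded real lemma or linear-quadratic control theorem is invoked, and the argument works for any fixed information filtration. For nondegenerate observation noise, two further lemmas cover the formulation in which each input generates its own filtration. We also restore a term missing from their equation for the affine part of the equilibrium, and show that the formula can fail without it.
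\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{A}{feedback} controller is often required both to keep the output small on average and to limit the effect of an unknown disturbance. Mixed $H_2/H_\infty$ control \cite{BH} treats these requirements together. Limebeer, Anderson and Hendel \cite{LAH} assigned them to the two players of a nonzero-sum game and characterized the solution by cross-coupled Riccati equations. With full state information, their approach has been carried over to state-dependent noise \cite{CZ}, to mean-field systems with affine terms \cite{FMTM}, and to infinite dimensions \cite{SZMT}. Sun and Yong \cite{SY} characterized closed-loop Nash equilibria of general stochastic linear-quadratic (LQ) games, also with full information.

When the state is only partially observed, the separation principle \cite{Won,Lin,Ben} suggests feeding back its conditional mean. The delicate point is that the input influences the observation to which it must be adapted; Georgiou and Lindquist \cite{GL} review this issue. Sun and Xiong \cite{SX} treated the partially observed LQ problem by filtering and orthogonal decomposition. Yu and Yue \cite{YY} used filtering and completion of squares for a zero-sum game.

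Xiao, Yang and Meng \cite{XYM} joined these two lines of work. Their main result consists of a sufficient condition and its converse \cite[Theorems 12 and 13]{XYM}: the partially observed $H_2/H_\infty$ game has a closed-loop solution if and only if the cross-coupled Riccati equations do. Their proof, the only one known to us, has three stages.

First, they derive the controlled filter and its covariance equation, using two lemmas of \cite{SX} and the Fujisaki--Kallianpur--Kunita representation theorem.

Second, they obtain a bounded real lemma from the deterministic one in \cite{LAH}, and evaluate the costs of the estimate and of the estimation error separately.

Third, they solve the two players' problems in turn, quoting the LQ theorem of \cite{SX} for the controller.

These stages can be replaced by one computation. Two inputs adapted to the same filtration produce states whose difference is adapted to it and has no noise term. The difference of their costs can therefore be found without knowing how the estimate evolves. We compute it around an \emph{arbitrary} affine strategy, which requires only linear equations, so no question of solvability arises. If player $i$ departs from the strategy by $\delta_i$, that player's cost changes by
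\[
\rho_i\|\delta_i\|^2+2\langle G_ix+g_i,\delta_i\rangle,\qquad \rho_i>0.
\]
The Riccati equations are the condition $G_1=G_2=0$. This gives the following.

\begin{enumerate}
\item For any fixed filtration, sufficiency, necessity and the strict $H_\infty$ bound follow from the product rule and elementary facts on linear ODEs. Necessity needs no $H_\infty$ hypothesis.
\item For nondegenerate observation noise, the same theorems hold when each input is only required to be adapted to the observation it produces. Only this extension uses Gaussianity and Girsanov's theorem.
\item The equation for the affine term in \cite{XYM} lacks a summand, and the equilibrium formula printed there is false in general. We prove the corrected formula. The existence criterion and the feedback gains are unaffected.
\end{enumerate}

The ingredients have precedents. Writing the equilibrium conditions as Lyapunov equations with a stationarity condition, and varying the initial state to identify the gain, belong to the closed-loop theory of Sun and Yong \cite{SY}, which is developed through forward-backward equations. Cost difference identities are familiar from policy iteration and policy gradient methods \cite{Kle,FGKM}. That the estimation error is independent of the input for a fixed filtration is classical \cite{Won,Lin,Ben}, as is the last step of Lemma \ref{lem:rob} \cite{LAH,GrL}. Our contribution is to combine them so that the three stages above are not needed.

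Section \ref{sec2} states the problem. Section \ref{sec3} concerns the input-dependent filtration and can be skipped by a reader who takes the filtration as given. Section \ref{sec4} proves the identity, and Section \ref{sec5} deduces the two theorems. Section \ref{sec6} gives two examples concerning their statements, and Section \ref{sec7} closes the paper.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
Fix $T>0$ and $\gamma>0$. On a complete probability space, $W$ and $\tW$ are independent standard Brownian motions in $\RR^r$ and $\RR^p$, with joint filtration $\FF=\{\mathcal F_t\}_{0\le t\le T}$. All filtrations are augmented in the usual way. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbb S^n$ for the symmetric $n\times n$ matrices. For measurable processes, adapted or not, put
\[
\langle f,g\rangle=\EE\int_0^T f^\top g\,\dd t,\qquad \|f\|^2=\langle f,f\rangle .
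\]
For a filtration $\mathbb G$, the space $L^2_{\mathbb G}$ consists of the $\mathbb G$-progressive processes with $\|f\|<\infty$. Conditional means of processes are taken in progressive versions. Solutions of ODEs are absolutely continuous, and identities in time hold almost everywhere. The time argument is usually omitted.

\subsection{Problem Statement}
The disturbance $v\in\RR^m$ is chosen by player 1 and the control $u\in\RR^s$ by player 2. Write $w=\binom{v}{u}$ and $B=(B_1,B_2)$. The state, observation and output are
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
\dd x&=(Ax+Bw+b)\,\dd t+C\,\dd W+D\,\dd\tW,\\
\dd y&=(Ex+\beta)\,\dd t+F\,\dd W,\\
z&=\begin{pmatrix}Qx\\ N_1u\end{pmatrix},\qquad x(0)=x_0,\quad y(0)=0.
\end{aligned}
\right.
\end{equation}
Here $x\in\RR^n$ and $y\in\RR^r$. As $\mathcal F_0$ is trivial, an $\mathcal F_0$-measurable initial state is a vector $x_0\in\RR^n$.

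\begin{ass}\label{a1}
All coefficients in \eqref{eq:sys} are deterministic, measurable and bounded on $[0,T]$, and $N_1^\top N_1=I_s$.
\end{ass}

\begin{ass}\label{a2}
The matrix $F$ has a bounded inverse.
\end{ass}

Together these are the assumptions of \cite{XYM}. Assumption \ref{a1} is in force throughout. The players minimize $J_1(w)=\gamma^2\|v\|^2-\|z\|^2$ and $J_2(w)=\|z\|^2$. Thus
\[
J_i(w)=\langle S_ix,x\rangle+\langle R_iw,w\rangle,
\]
where $S_2=-S_1=Q^\top Q$ and
\[
R_1=\operatorname{diag}(\gamma^2I_m,-I_s),\qquad R_2=\operatorname{diag}(0,I_s).
\]
The $i$th diagonal block of $R_i$ is $\rho_iI$, with $\rho_1=\gamma^2$ and $\rho_2=1$.

In \cite{XYM} the inputs are adapted to the filtration $\YY$ of $y$, which is then handled as if it were fixed. This admits two readings, and we treat both.

\smallskip
\noindent\textbf{(F)} \emph{Fixed filtration.} A subfiltration $\YY=\{\mathcal Y_t\}$ of $\FF$ is given, and every $w\in L^2_\YY$ is admissible.

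\smallskip
\noindent\textbf{(G)} \emph{Generated filtration.} Assumption \ref{a2} holds, and $w\in L^2_\FF$ is admissible if it is progressive for the filtration $\YY^w$ of the observation it produces, as in \cite{SX}. Lemma \ref{lem:inv} shows that $\YY^w$ is the same for all admissible $w$ and all $x_0$. We call it $\YY$.

\smallskip
In both cases admissible inputs lie in $L^2_\YY$. Put $\widehat x(t)=\EE[x(t)\mid\mathcal Y_t]$. For a bounded deterministic matrix function $M$, the tower property gives
\begin{equation}\label{eq:orth}
\langle M\widehat x,f\rangle=\langle Mx,f\rangle,\qquad f\in L^2_\YY .
\end{equation}
Let $x^\circ$ be the state for $w=0$. For $w\in L^2_\YY$, the process $\psi=x-x^\circ$ solves $\dot\psi=A\psi+Bw$, $\psi(0)=0$, so it is $\YY$-adapted. Hence
\begin{equation}\label{eq:err}
x=x^\circ+\psi,\qquad \widehat x=\widehat{x^\circ}+\psi .
\end{equation}

\begin{defn}\label{def}
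A \emph{strategy} is a pair
\[
\Theta=\binom{\Theta_1}{\Theta_2}=\binom{V}{U},\qquad
\theta=\binom{\theta_1}{\theta_2}=\binom{V_0}{U_0},
\]
with $\Theta$ bounded, measurable and deterministic, and $\theta\in L^2_\YY$. Its \emph{outcome} from $x_0$ is the input $w^*\in L^2_\YY$ whose state $x^*$ satisfies $w^*=\Theta\widehat{x^*}+\theta$. Its \emph{perturbation operator} acts on $v\in L^2_\YY$ by
\begin{equation}\label{eq:L}
Lv=\binom{Q\xi}{N_1U\xi},\qquad \dot\xi=(A+B_2U)\xi+B_1v,
\end{equation}
with $\xi(0)=0$. We write $A_\Theta=A+B\Theta$.
\end{defn}

The outcome exists and is unique, because \eqref{eq:err} turns the feedback relation into the linear ODE
\begin{equation}\label{eq:loop}
\dot\psi=A_\Theta\psi+B(\Theta\widehat{x^\circ}+\theta),\qquad\psi(0)=0 .
\end{equation}
Also by \eqref{eq:err}, the process $\xi$ in \eqref{eq:L} is the change that $v$ causes in both $x$ and $\widehat x$ under the law $u=U\widehat x+U_0$. So $L$ is the disturbance-to-output operator used in \cite{XYM}; see the proof of Lemma 9 there. The $H_\infty$ requirement is $\|L\|<\gamma$.

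\begin{pro}\label{pro}
Find a strategy such that, for every $x_0$, the outcome $w^*$ is admissible and
\begin{enumerate}
\item $J_1(w^*)\le J_1(w)$ for every admissible $w$ satisfying $u=U\widehat x+U_0$;
\item $J_2(w^*)\le J_2(w)$ for every admissible $w$ satisfying $v=V\widehat x+V_0$.
\end{enumerate}
Such a strategy is a \emph{closed-loop Nash equilibrium}. It \emph{solves the $H_2/H_\infty$ problem} if also $\|L\|<\gamma$.
\end{pro}

\section{The Observation Filtration}\label{sec3}
This section is needed only in case (G), so Assumption \ref{a2} holds here. Invariance of the filtration is known for linear and for pathwise well-posed feedback laws; see \cite{Lin,GL}. We prove it for all admissible inputs by a change of measure, in the spirit of conditionally Gaussian filtering \cite{LS}. A conditional Girsanov argument for inputs of bounded energy appears in \cite{SWXX}.

Put $\bar E=F^{-1}E$ and $\bar y=\int_0^\cdot F^{-1}\dd y$, so that $\bar y$ also generates $\YY^w$. Define $\zeta$ and $\chi$, both starting at zero, by
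\[
\dd\zeta=(A-C\bar E)\zeta\,\dd t+D\,\dd\tW,\qquad
\dd\chi=\bar E\zeta\,\dd t+\dd W .
\]
They depend on neither $w$ nor $x_0$. Let $\XX=\{\mathcal X_t\}$ be the filtration of $\chi$. With $a=x-\zeta$, system \eqref{eq:sys} becomes
\begin{equation}\label{eq:a}
\left\{
\begin{aligned}
\dd a&=(Aa+Bw+b)\,\dd t+C\,\dd\chi,\quad a(0)=x_0,\\
\dd\bar y&=h\,\dd t+\dd\chi,\qquad h=\bar Ea+F^{-1}\beta .
\end{aligned}
\right.
\end{equation}

We use Girsanov's theorem \cite[Sec.~3.5]{KS} in the following form. Let $W$ be a Brownian motion for a filtration $\{\mathcal G_t\}$. Let $f$ be progressive, with $\int_0^T|f|^2\dd t$ bounded by a finite $\mathcal G_0$-measurable variable. Then $W+\int_0^\cdot f\,\dd t$ is a $\{\mathcal G_t\}$-Brownian motion under an equivalent probability measure. (Novikov's criterion applies on each event where the bound is at most a given constant.)

\begin{lem}\label{lem:inv}
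If $w$ is admissible in case (G), then $\YY^w=\XX$.
\end{lem}

\begin{proof}
Eliminating $\dd\chi$ from \eqref{eq:a} gives a linear equation for $a$ driven by $w$ and $\bar y$. So $a$, $h$ and $\chi$ are $\YY^w$-adapted, and $\XX\subset\YY^w$. As $a$ is continuous, $h(t)=\phi(t,\bar y)$ for a measurable nonanticipative functional $\phi$. For $N\ge1$ and a path $\omega$, set
\[
\phi_N(t,\omega)=\phi(t,\omega)\,\mathbf 1\Big\{\int_0^t|\phi(s,\omega)|^2\dd s<N\Big\},
\]
and let $y_N=\chi+\int_0^\cdot\phi_N(s,\bar y)\,\dd s$. The paths $y_N$ and $\bar y$ agree until $\int_0^t|h|^2\dd s$ reaches $N$, and $\phi_N$ vanishes on both from then on. Thus $\phi_N(t,\bar y)=\phi_N(t,y_N)$, and $\chi$ is a function of $y_N$.

Apply Girsanov's theorem with $\mathcal G_t=\mathcal F_t\vee\sigma(\tW)$ and $f=\bar E\zeta+\phi_N(\cdot,\bar y)$; the bound is $2N+2\int_0^T|\bar E\zeta|^2\dd t$. Under the new measure $\mathbb Q$, the Brownian motion $y_N$ is independent of $\mathcal G_0$. Hence $(y_N,\chi)$ is $\mathbb Q$-independent of $\tW$. Moreover, $W=\chi-\int_0^\cdot\bar E\zeta\,\dd s$ shows that $\mathcal F_t\subset\mathcal X_t\vee\sigma(\tW)$. Therefore
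\[
y_N(t)=\EE_{\mathbb Q}[y_N(t)\mid\mathcal X_t\vee\sigma(\tW)]
=\EE_{\mathbb Q}[y_N(t)\mid\mathcal X_t].
\]
So $y_N$ is $\XX$-adapted. Letting $N\to\infty$ gives $\YY^w\subset\XX$.
\end{proof}

The next lemma is a version of the classical fact that linear feedback loses no information \cite{Lin,GL}.

\begin{lem}\label{lem:adm}
Let $\YY=\XX$. If $\theta$ is deterministic, the outcome $w$ of $(\Theta,\theta)$ is admissible in case (G).
\end{lem}

\begin{proof}
Since $(x^\circ,\chi)$ is Gaussian, so is $(\widehat{x^\circ},\chi)$, and by the linear equations \eqref{eq:loop} and \eqref{eq:a} so is $(h,\chi)$. By \eqref{eq:a}, $h(t)$ is a function of $\chi|_{[0,t]}$. It is therefore an $L^2$-limit of affine combinations of the values $\chi(s)$, $s\le t$. As $W$ and $\zeta$ are independent and centered,
\[
\EE\Big|c+\int_0^t\ell\,\dd\chi\Big|^2\ge|c|^2+\int_0^t|\ell|^2\dd s
\]
for deterministic $c$ and $\ell$. So the coefficients of these combinations converge, and $h(t)=c_t+\int_0^t\ell_t\,\dd\chi$ with $\int_0^t|\ell_t|^2\dd s\le\kappa:=\sup_s\EE|h(s)|^2<\infty$.

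Let $e(t)=h(t)-\EE[h(t)\mid\mathcal Y^w_t]$. Substituting $\dd\chi=\dd\bar y-h\,\dd s$ shows that $h(t)+\int_0^t\ell_te\,\dd s$ is $\mathcal Y^w_t$-measurable. The conditional mean is the best such approximation to $h(t)$, so
\[
\EE|e(t)|^2\le\EE\Big|\int_0^t\ell_te\,\dd s\Big|^2\le\kappa\int_0^t\EE|e(s)|^2\dd s .
\]
By Gronwall's inequality $e=0$. Hence $\chi=\bar y-\int_0^\cdot h\,\dd s$ is $\YY^w$-adapted, and $w\in L^2_\XX\subset L^2_{\YY^w}$.
\end{proof}

\section{Cost Difference Lemma with Partial Observation}\label{sec4}
In this section $\YY$ is any fixed subfiltration of $\FF$, and $(\Theta,\theta)$ is any strategy. For $i=1,2$, define $P_i$ and $\eta_i$ by $P_i(T)=0$, $\eta_i(T)=0$ and
\begin{align}
&\dot P_i+P_iA_\Theta+A_\Theta^\top P_i+S_i+\Theta^\top R_i\Theta=0,\label{eq:P}\\
&\dot\eta_i+A_\Theta^\top\eta_i+P_i(B\theta+b)+\Theta^\top R_i\theta=0.\label{eq:eta}
\end{align}
These equations are linear, so they have unique solutions on $[0,T]$, and $P_i$ is symmetric. If $\theta$ is random, \eqref{eq:eta} is solved path by path. Then $\eta_i$ is square integrable, and we do not need it to be adapted. Put
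\[
G_i=B_i^\top P_i+\rho_i\Theta_i,\qquad g_i=B_i^\top\eta_i+\rho_i\theta_i .
\]
Neither depends on $x_0$.

\begin{lem}\label{lem:cost}
Let $w\in L^2_\YY$ have state $x$, and let $w^*$ be the outcome from the same initial state. Suppose that $\delta=w-\Theta\widehat x-\theta$ vanishes outside its $i$th block $\delta_i$. Then
\begin{equation}\label{eq:id}
J_i(w)-J_i(w^*)=\rho_i\|\delta_i\|^2+2\langle G_ix+g_i,\delta_i\rangle .
\end{equation}
\end{lem}

\begin{proof}
Drop the index from $P,\eta,S,R$. Put $\xi=x-x^*$, $\sigma=x+x^*$ and $q=\Theta\sigma+2\theta$. By \eqref{eq:err}, $\xi=\widehat x-\widehat{x^*}$ is $\YY$-adapted, $\xi(0)=0$, and
\begin{equation}\label{eq:xi}
w-w^*=\Theta\xi+\delta,\qquad \dot\xi=A_\Theta\xi+B\delta .
\end{equation}
Also $w+w^*=\Theta\widehat\sigma+2\theta+\delta$, and $\sigma$ has drift $A\sigma+B(w+w^*)+2b$. Below, $\widehat\sigma$ is always paired with an element of $L^2_\YY$, so \eqref{eq:orth} lets us replace it by $\sigma$. Factoring the differences of squares gives
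\begin{equation}\label{eq:sq}
J_i(w)-J_i(w^*)=\langle S\sigma,\xi\rangle+\langle R(q+\delta),\Theta\xi+\delta\rangle .
\end{equation}

The process $(P\sigma+2\eta)^\top\xi$ vanishes at $0$ and at $T$. Apply the product rule, path by path for $\eta^\top\xi$, and take expectations. There is no covariation term because $\xi$ is absolutely continuous, and the stochastic integral has mean zero because $\|\xi\|<\infty$. Using \eqref{eq:P}, \eqref{eq:eta} and $\sigma+\xi=2x$, we get
\begin{align*}
0={}&\langle(\dot P+PA_\Theta)\sigma+2\dot\eta+2P(B\theta+b)+PB\delta,\xi\rangle\\
&+\langle P\sigma+2\eta,A_\Theta\xi+B\delta\rangle\\
={}&-\langle S\sigma,\xi\rangle-\langle Rq,\Theta\xi\rangle+2\langle Px+\eta,B\delta\rangle .
\end{align*}
Add this to \eqref{eq:sq}. Since $q+\Theta\xi=2(\Theta x+\theta)$, the right side becomes
\[
\langle R\delta,\delta\rangle+2\langle R(\Theta x+\theta)+B^\top(Px+\eta),\delta\rangle .
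\]
Only the $i$th block contributes, which gives \eqref{eq:id}.
\end{proof}

The $H_\infty$ bound comes from the homogeneous case.

\begin{lem}\label{lem:rob}
If $G_1=0$, then $\|L\|<\gamma$.
\end{lem}

\begin{proof}
Keep $\YY$ and $\Theta$, and set $x_0,b,C,D,\theta$ to zero. This changes neither $G_1$ nor $L$, and now $x^*$, $w^*$ and $g_1$ vanish. For $v\in L^2_\YY$ and $\xi$ as in \eqref{eq:L}, the input $\binom{v}{U\xi}$ has state $\xi=\widehat\xi$, with $\delta_1=v-V\xi$ and $\delta_2=0$. So \eqref{eq:id} reads
\[
\gamma^2\|v\|^2-\|Lv\|^2=\gamma^2\|\delta_1\|^2 .
\]
By \eqref{eq:xi} and Gronwall's inequality, $\|v\|=\|\delta_1+V\xi\|\le c\|\delta_1\|$ with $c\ge1$ independent of $v$. Hence $\|L\|^2\le\gamma^2(1-c^{-2})$.
\end{proof}

\section{The Solution of the $H_2/H_\infty$ Control Problem}\label{sec5}
The cross-coupled Riccati equations are
\begin{equation}\label{eq:ric}
\left\{
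\begin{aligned}
&\dot P_1+P_1(A+B_2U)+(A+B_2U)^\top P_1-Q^\top Q\\
&\qquad-U^\top U-\gamma^{-2}P_1B_1B_1^\top P_1=0,\\
&\dot P_2+P_2(A+B_1V)+(A+B_1V)^\top P_2+Q^\top Q\\
&\qquad-P_2B_2B_2^\top P_2=0,
\end{aligned}
\right.
\end{equation}
with $P_1(T)=P_2(T)=0$ and
\begin{equation}\label{eq:gain}
V=-\gamma^{-2}B_1^\top P_1,\qquad U=-B_2^\top P_2 .
\end{equation}
The affine terms are determined by
\begin{align}
&\dot\eta_1+A_\Theta^\top\eta_1+P_1(B_2U_0+b)-U^\top U_0=0,\label{eq:e1}\\
&\dot\eta_2+A_\Theta^\top\eta_2+P_2(B_1V_0+b)=0,\label{eq:e2}
\end{align}
with $\eta_1(T)=\eta_2(T)=0$ and
\begin{equation}\label{eq:off}
V_0=-\gamma^{-2}B_1^\top\eta_1,\qquad U_0=-B_2^\top\eta_2 .
\end{equation}

\begin{rmk}\label{rmk:same}
Relations \eqref{eq:gain} and \eqref{eq:off} say that $G_i=0$ and $g_i=0$. Under \eqref{eq:gain} we have $(P_iB_i+\rho_i\Theta_i^\top)\theta_i=0$ and
\[
P_iB_i\Theta_i+\Theta_i^\top B_i^\top P_i+\rho_i\Theta_i^\top\Theta_i=-\rho_i^{-1}P_iB_iB_i^\top P_i .
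\]
So under \eqref{eq:gain}, equations \eqref{eq:P} coincide with \eqref{eq:ric}, and equations \eqref{eq:eta} coincide with \eqref{eq:e1}--\eqref{eq:e2}.
\end{rmk}

We begin with sufficiency.

\begin{thm}\label{thm:suf}
Let Assumption \ref{a1} hold, in case (F) or (G). Suppose that \eqref{eq:ric}--\eqref{eq:gain} has a solution $(P_1,P_2)\in C([0,T];\mathbb S^n)^2$. Then \eqref{eq:e1}--\eqref{eq:off} has a unique solution, and
\[
u^*=U\widehat{x^*}+U_0,\qquad v^*=V\widehat{x^*}+V_0
\]
defines a closed-loop Nash equilibrium with $\|L\|<\gamma$.
\end{thm}

\begin{proof}
After substitution of \eqref{eq:off}, equations \eqref{eq:e1}--\eqref{eq:e2} form a linear deterministic system, so they have a unique solution. The outcome is admissible, by Lemma \ref{lem:adm} in case (G). By Remark \ref{rmk:same}, $(P_i,\eta_i)$ solves \eqref{eq:P}--\eqref{eq:eta} for this strategy, with $G_i=0$ and $g_i=0$. For any $w$ as in part $i$ of Problem \ref{pro}, Lemma \ref{lem:cost} gives
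\[
J_i(w)-J_i(w^*)=\rho_i\|\delta_i\|^2\ge0 .
\]
Lemma \ref{lem:rob} gives $\|L\|<\gamma$.
\end{proof}

The converse uses the linear term of the same identity.

\begin{thm}\label{thm:nec}
Let Assumption \ref{a1} hold, in case (F) or (G), and let $(\Theta,\theta)$ be a closed-loop Nash equilibrium. Then \eqref{eq:ric}--\eqref{eq:gain} has a solution in $C([0,T];\mathbb S^n)^2$ whose gain is $\Theta$. Moreover, $\|L\|<\gamma$, and $\EE\theta$ is the affine term of Theorem \ref{thm:suf}.
\end{thm}

\begin{proof}
Define $P_i,\eta_i$ by \eqref{eq:P}--\eqref{eq:eta}. Let $\delta$ be deterministic, square integrable and supported in block $i$. For $\varepsilon\in\RR$, let $w$ be the outcome of $(\Theta,\theta+\varepsilon\delta)$. By \eqref{eq:xi}, $x-x^*$ and $w-w^*$ are deterministic and proportional to $\varepsilon$. The observation thus changes by a deterministic function, so $w$ is admissible in either case. By \eqref{eq:id},
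\[
0\le J_i(w)-J_i(w^*)=2\varepsilon\langle G_ix^*+g_i,\delta_i\rangle+O(\varepsilon^2).
\]
As $\varepsilon$ and $\delta_i$ are arbitrary, $G_i\,\EE x^*+\EE g_i=0$ for every $x_0$.

Now $\frac{\dd}{\dd t}\EE x^*=A_\Theta\EE x^*+B\,\EE\theta+b$. Hence $\EE x^*=\Phi x_0+\mu$, where $\Phi$ is the invertible fundamental matrix of $A_\Theta$ and $\mu$ does not depend on $x_0$. Taking for $x_0$ zero and the $n$ basis vectors gives $G_i\Phi=0$. Thus $G_i=0$, and then $\EE g_i=0$.

By Remark \ref{rmk:same}, $(P_1,P_2)$ solves \eqref{eq:ric}--\eqref{eq:gain}, and the means $\EE\eta_i$, $\EE\theta$ solve \eqref{eq:e1}--\eqref{eq:off}. Lemma \ref{lem:rob} gives $\|L\|<\gamma$.
\end{proof}

\begin{rmk}\label{rmk:comp}
These results compare with \cite[Theorems 12 and 13]{XYM} as follows.
\begin{enumerate}
\item The term $-U^\top U_0$ in \eqref{eq:e1} is absent there. It comes from the cross term of $|U\widehat x+U_0|^2$ in $J_1$. For $b=0$ both versions give $\theta=0$. Section \ref{ex1} shows that the term is needed in general.
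\item Gains are required to be continuous there, and continuity of \eqref{eq:gain} is a hypothesis of the sufficiency theorem. Continuous gains are bounded, so both implications are covered. The four auxiliary equations for $\Pi_i$ and $\varphi_i$ in that hypothesis are not needed.
\item Condition 1) of Problem \ref{pro} says that $v^*$ is a worst-case disturbance. It is not listed in \cite[Definition 2]{XYM}, but it is imposed in the text that follows and in Problem 3 there, and the necessity proof there uses it. Section \ref{ex2} shows that it cannot be dropped.
\end{enumerate}
\end{rmk}

\section{Two Scalar Examples}\label{sec6}
Take $n=m=s=1$, $A=0$ and $B_1=B_2=Q=N_1=\gamma=1$. The noise and observation coefficients are arbitrary, subject to the assumptions.

\subsection{The Additional Term Is Needed}\label{ex1}
Let $b=1$, and let $T$ be small enough for \eqref{eq:ric}--\eqref{eq:gain} to be solvable. By \eqref{eq:P}, $P_2>0$ on $[0,T)$. Define $V_0=-\eta_1$ and $U_0=-\eta_2$ from \eqref{eq:e1}--\eqref{eq:off} with the term $-U^\top U_0$ deleted, as in \cite{XYM}.

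Suppose that this strategy is an equilibrium. By Theorem \ref{thm:nec}, the same $\eta_1,\eta_2$ also solve the system with that term present. Hence $UU_0=P_2\eta_2=0$, so $\eta_2=0$. Then \eqref{eq:e2} gives $V_0=-1$ on $[0,T)$. This is impossible, since $V_0$ is continuous and $V_0(T)=0$.

\subsection{The Worst-Case Condition Is Needed}\label{ex2}
Let $b=0$, $\theta=0$, $T=3$ and $\tau=T-t$, and take $U=-\tau$. With $V=\tau$, equation \eqref{eq:P} gives $P_1=-\tau$, so $G_1=0$ and $\|L\|<1$. Since $L$ does not involve $V$, this bound also holds with $V=\tau/2$. For that choice, \eqref{eq:P} gives $P_2=\tau$, so $G_2=0$ and $g_2=0$. By Lemma \ref{lem:cost}, the strategy $(V,U)=(\tau/2,-\tau)$ satisfies condition 2) of Problem \ref{pro} as well as $\|L\|<\gamma$.

Nevertheless, \eqref{eq:ric}--\eqref{eq:gain} has no solution on $[0,3]$. As functions of $\tau$, $p=-P_1$ and $q=P_2$ would start at zero and satisfy
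\[
p'=1+(p-q)^2,\qquad q'=1+2pq-q^2 .
\]
For $k=2p+q=3p+(q-p)$, the Cauchy--Schwarz inequality gives
\[
k'=3+p^2+(q-p)^2\ge3+k^2/10 .
\]
So the solution blows up no later than $\tau=\frac\pi2\sqrt{10/3}<3$.

\section{Conclusion}\label{sec7}
For a finite-horizon linear system with additive noise and a fixed shared filtration, the Riccati criterion of \cite{XYM} follows from identity \eqref{eq:id}. Its quadratic term gives the Nash inequalities and the strict $H_\infty$ bound, and its linear term gives the Riccati equations. With nondegenerate observation noise, Lemmas \ref{lem:inv} and \ref{lem:adm} extend the result to the filtration generated by the input. The Kalman--Bucy filter remains the way to compute $\widehat x$ in practice, but the proof does not depend on it.

\end{document}
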